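# Advertising in a duopoly under general demand and cost functions: Which feedback solutions survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which feedback solutions of a goodwill duopoly without spillover survive small changes of a general demand function. We consider smooth solutions on a square of states that are *regular*: strategies are monotone with dominant own effects, externalities have one sign, and a transversality condition and a boundary inequality hold. No closeness to a linear-quadratic game is assumed. With real-analytic advertising costs, a real-analytic regular solution survives if and only if each firm advertises more when its rival's goodwill is larger. If each firm advertises less, then an open and dense set of demand functions has no solution nearby, in a norm of finite order. Hence, for generic demand, every regular solution with negative externalities advertises less at its steady state than the memoryless closed-loop condition requires. This reverses the comparison obtained with linear demand.

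**Keywords:** duopoly; advertising; differential game; feedback solution; equations of mixed type

**JEL Classification No.:** C73, D43, L13.

## 1 Introduction

This paper examines whether the feedback (Markov perfect) solutions of a dynamic duopoly carry over from special to general demand functions. Most of what is known about these solutions comes from linear-quadratic models, such as Reynolds (1987), Driskill and McCafferty (1989) and Jun and Vives (2004). With strategic substitutes, a firm in these models invests less when its rival's stock is larger, and so each firm over-invests to discourage the other.

Hattori and Tanaka (2019) objected to the functional forms in this literature, and reconsidered the advertising game of Cellini and Lambertini (2003) with general demand and costs. They concluded that, without spillover, the feedback solution coincides with the memoryless closed-loop solution. Their argument presumes that a feedback solution exists. It also leaves out the response of a firm's advertising to its rival's goodwill. We show that the sign of this response decides whether a feedback solution persists when demand changes.

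The closest result is that of Bressan and Nguyen (2018): with a one-dimensional state, feedback solutions of linear-quadratic games persist under nonlinear perturbations. A goodwill duopoly has two state variables. In several dimensions the finite-horizon problem is typically ill-posed (Bressan, 2011), but that concerns prescribed terminal values. We prescribe no terminal or boundary values. Instead we use the fact that the stationary Hamilton–Jacobi–Bellman (HJB) system is hyperbolic near the steady state and elliptic where both stocks move quickly in the same direction.

Section 2 sets out the model and defines regular solutions. Section 3 describes the HJB system. In Section 4 we prove that an analytic regular solution with upward-sloping strategies persists under every small smooth change of demand. In Section 5 we prove that a regular solution with downward-sloping strategies is destroyed by an open and dense set of changes, including polynomial ones. Section 6 draws the consequence for the comparison with the closed-loop solution and verifies the assumptions for linear demand.

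Several ideas come from other fields. The negative result is an analogue of Morawetz's (1956) theorem on smooth transonic flows. The energy inequalities follow Friedrichs (1958) and the radial point estimates of Melrose (1994) and Vasy (2013). The link between solvability and untrapped characteristics is due to Duistermaat and Hörmander (1972). The use of paralinearization in place of a Nash–Moser iteration follows Hörmander (1990).

## 2 The model

There are two firms, $i=1,2$, and $j$ denotes the rival of $i$. The goodwill stocks $A=(A_1,A_2)$ lie in a closed square $\mathcal R=I\times I$. Firm $i$ chooses its output $q_i$ from a compact interval $I_q\subset(0,\infty)$, and its advertising $k_i$, to maximize
$$\int_0^\infty e^{-\rho t}\,[\,p(A_i,q_i,q_j)q_i-c(q_i)-\gamma(k_i)\,]\,dt,\qquad \frac{dA_i}{dt}=\Gamma(k_i)-\delta A_i .$$
The functions $c,\gamma,\Gamma$ are smooth and fixed, with $\gamma',\gamma'',\Gamma'>0\ge\Gamma''$.

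Let $\mu=p+q_i\,\partial p/\partial q_i-c'(q_i)$. Let $\mathcal D$ be the set of inverse demand functions $p\in C^\infty(I\times I_q^2)$ such that
$$\frac{\partial p}{\partial A_i}>0>\frac{\partial p}{\partial q_i},\qquad \frac{\partial \mu}{\partial A_i}>0,\qquad \frac{\partial \mu}{\partial q_i}<-\left|\frac{\partial \mu}{\partial q_j}\right|,$$
and such that the Cournot equilibrium $q(A)$, which is then unique, is interior for all $A\in\mathcal R$. This set is open in the $C^\infty$ topology. A property is *generic* if it holds outside a countable union of nowhere dense subsets of $\mathcal D$.

Write $\pi=(\pi_1,\pi_2)$ for the Cournot profits. By the implicit function theorem, $\pi\in C^\infty(\mathcal R)$ depends continuously on $p$, and $\partial q_2/\partial A_2>0$. Thus $A\mapsto(A_1,q_2(A))$ is a diffeomorphism onto its image. Given $g\in C_c^\infty(\operatorname{int}\mathcal R)$, define $\phi(A_1,q_2(A))=g(A)$, extend $\phi$ by zero, and put $p^g=\phi(A_i,q_j)/q_i$. Adding $p^g$ to $p$ leaves $\mu$ unchanged. This gives the following lemma.

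**Lemma 1.** *The demand function $p+p^g$ has the same Cournot outputs as $p$, and its profits are $\pi_1+g(A_1,A_2)$ and $\pi_2+g(A_2,A_1)$. Moreover $\|p^g\|_{C^k}\le C_k\|g\|_{C^k}$ for every $k$.*

The cost of a gross addition $u$ to goodwill is $E(u)=\gamma(\Gamma^{-1}(u))$. Put $H(\lambda)=\max_u\{\lambda u-E(u)\}$. We consider only shadow prices $\lambda$ for which the maximum is interior, so $H$ is smooth and $H''>0$. With $\partial_i=\partial/\partial A_i$, the HJB system is
$$\rho V=\pi+\mathcal H(A,\nabla V),\qquad \mathcal H_i=H(\partial_iV_i)+H'(\partial_jV_j)\,\partial_jV_i-\delta A\cdot\nabla V_i. \tag{1}$$

A *feedback solution* is a solution $V=(V_1,V_2)$ of (1) on $\mathcal R$ with Lipschitz gradient. The differentiable value functions of an equilibrium with continuous interior strategies satisfy (1), whatever happens outside $\mathcal R$. Conversely, if the resulting motion points into $\mathcal R$, the usual verification argument gives an equilibrium of the game in which each firm keeps its goodwill in $I$.

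Define
$$f_i=H'(\partial_iV_i)-\delta A_i,\qquad \nu_i=-H''(\partial_jV_j)\,\partial_jV_i,\qquad \Delta=4f_1f_2-\nu_1\nu_2 .$$
Here $f_i=dA_i/dt$, and $\nu_i$ measures the harm done to Firm $i$ by its rival's goodwill. Points with $\Delta=0$ are called *sonic*. We write $\partial=\partial_1+\partial_2$.

Differentiating the $i$th equation of (1) with respect to $A_i$ at a steady state gives
$$(\rho+\delta)E'(\delta A_i)=\partial_i\pi_i+\partial_jV_i\,\partial_if_j. \tag{2}$$
The memoryless closed-loop condition of Hattori and Tanaka is (2) without the last term.

**Definition.** A feedback solution $V\in C^\infty(\mathcal R)$ is *regular* if the following conditions hold.

- **(R1)** $f$ vanishes at an interior point $A^*$, and $\nu_1\nu_2>0$ on $\mathcal R$.
- **(R2)** $0<|\partial_jf_i|<-\partial_if_i$ on $\mathcal R$, and $\partial_2f_1$ and $\partial_1f_2$ have the same sign.
- **(R3)** $\alpha:=-\partial\Delta/(4(f_1+f_2))>0$ at every sonic point.
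- **(R4)** $\Delta>0$ at every boundary point of $\mathcal R$ that lies in
$$\mathcal W=\{\sigma\le f_2/f_1\le1/\sigma\},\qquad \sigma=\min_{\mathcal R,\,i}\frac{|\partial_jf_i|}{|\operatorname{div}f|}.$$

Condition (R3) says that, along a $45^\circ$ line, $4f_1f_2$ overtakes $\nu_1\nu_2$ in the direction in which the speeds grow. Condition (R4) says that the square is large relative to the externalities. We call the strategies *upward sloping* if $\partial_jf_i>0$, and *downward sloping* if $\partial_jf_i<0$.

Following Wu and Jiang (1962), we call a smooth solution $V^0$ for the demand $p^0$ *essential* if, for every $k$ and $\varepsilon>0$, every $p$ in some neighborhood of $p^0$ has a feedback solution $V$ with $\|V-V^0\|_{C^k(\mathcal R)}<\varepsilon$.

## 3 Advertising in a dynamic duopoly: Structure of the HJB system

Replacing $A$ by $-A$ and $H(\lambda)$ by $H(-\lambda)$ preserves the form of (1), the slopes of $f$ and (R1)–(R4), and it reverses the sign of $\nu_i$. In the proofs we therefore assume $\nu_i>0$.

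The linearization of $\mathcal H$ at $V$ is $\mathcal L=M^1\partial_1+M^2\partial_2$, where
$$M(\xi)=\xi_1M^1+\xi_2M^2=\begin{pmatrix}f\cdot\xi&-\nu_1\xi_2\\-\nu_2\xi_1&f\cdot\xi\end{pmatrix},\qquad \det M(\xi)=(f\cdot\xi)^2-\nu_1\nu_2\xi_1\xi_2. \tag{3}$$
The system is elliptic where $\Delta>0$ and strictly hyperbolic where $\Delta<0$. Real characteristic covectors satisfy $\xi_1\xi_2\ge0$, so characteristic curves slope weakly downward in the $(A_1,A_2)$ plane. The matrix $SM(\xi)$ is symmetric for every $V$ and $\xi$, where
$$S=-\begin{pmatrix}0&1\\1&0\end{pmatrix}.$$

Let $X=(A_1+A_2)/2$ and $y=(A_1-A_2)/2$, so that $\partial=\partial_X$. "Above" will always mean larger $X$ with the same $y$. Write $\mathcal L=M^X\partial+M^y\partial_y$. By (3), $M^y$ is invertible. Put
$$K=-(M^y)^{-1}M^X,\qquad G=\partial M^X+(\partial M^y)K=-M^y\,\partial K,\qquad \operatorname{div}M=\partial_1M^1+\partial_2M^2 .$$
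A direct computation gives, for $z\in\mathbb R^2$,
$$\det(z,Kz)=\frac{2\,(-\nu_2f_2z_1^2+\nu_1\nu_2z_1z_2-\nu_1f_1z_2^2)}{(f_1-f_2)^2+\nu_1\nu_2}. \tag{4}$$
The quadratic form in parentheses has determinant $\nu_1\nu_2\Delta/4$.

Where $f_1f_2>0$ we use the *reflected field* $(-f_1,f_2)$. Its orbits solve $dX/dy=\beta:=(f_1-f_2)/(f_1+f_2)$. A function $\tau$ that is constant on these orbits satisfies
$$\nabla\tau=(\partial\tau)\,\xi^*,\qquad \xi^*=\frac{(f_2,f_1)}{f_1+f_2}.$$

**Lemma 2.** *Suppose $f_1f_2>0$. The form $Q(z)=z^TSM(\xi^*)z$ has positive trace and determinant $-f_1f_2\Delta/(f_1+f_2)^2$. At a sonic point let $e$ span its kernel. Then $e^TSe$ has the sign of $-f_1$, $Ge=(\partial M)(\xi^*)e$, and*
$$e^TSGe=-\alpha\,e^TSe,\qquad e^TS(\operatorname{div}M)e=d\,e^TSe,$$
*where $d=\operatorname{div}f-f_1\partial_1\nu_2/\nu_2-f_2\partial_2\nu_1/\nu_1$.*

*Proof.* The first claim is read off from (3). The equation $M(\xi^*)e=0$ gives
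$$\nu_2e_1^2=2f_1e_1e_2,\qquad \nu_1e_2^2=2f_2e_1e_2. \tag{5}$$
This determines the sign of $e^TSe=-2e_1e_2$. The same equation gives $Ke=(\xi_1^*-\xi_2^*)e$, and hence the formula for $Ge$. By (5),
$$e^TSGe=e_1e_2\,[\,(f\cdot\xi^*)\,\partial\log(\nu_1\nu_2)-2\,\partial f\cdot\xi^*\,]=2\alpha\,e_1e_2,$$
where we used $\nu_1\nu_2=4f_1f_2$. Finally,
$$e^TS(\operatorname{div}M)e=e_1^2\,\partial_1\nu_2+e_2^2\,\partial_2\nu_1-2e_1e_2\operatorname{div}f,$$
and (5) applies again. ∎

Next we differentiate (1) in the direction $\partial$. Let $Z_k=\partial^kV$. Give $Z_l$ the weight $l-1$ and $\partial^l\pi$ the weight $l$.

**Lemma 3.** *For $k\ge2$ we have $\mathcal LZ_k=R_k$. Here $R_k$ is a polynomial of weight at most $k$ in $Z_2,\dots,Z_k,\partial\pi,\dots,\partial^k\pi$, with coefficients that are smooth in $(A,\nabla V)$. The derivative $\partial^k\pi$ enters only through the term $-\partial^k\pi$, and*
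$$\partial R_k/\partial Z_k=\rho-kG .$$

*Proof.* One differentiation of (1) gives $\mathcal LZ_1=R_1:=(\rho+\delta)Z_1-\partial\pi$. Hence $\partial_yZ_1=KZ_2+(M^y)^{-1}R_1$, so $\partial\nabla V$ and $G$ are polynomials of weight at most one.

A second differentiation gives
$$R_2=(\rho+2\delta)Z_2-\partial^2\pi-\mathcal H''(\nabla Z_1,\nabla Z_1),$$
where $\mathcal H''$ is the Hessian with respect to $\nabla V$. In $(X,y)$ components, $Gz=\mathcal H''(\nabla Z_1,(z,Kz))-\delta z$. Therefore $\partial R_2/\partial Z_2=\rho-2G$. The general case follows by induction from
$$R_{k+1}=\partial R_k-GZ_{k+1}-(\partial M^y)(M^y)^{-1}R_k .\qquad ∎$$

When $V$ is not known to be smooth, we use these identities in the sense of distributions, one order at a time.

## 4 Advertising in a dynamic duopoly: Upward-sloping strategies

With upward-sloping strategies, $f_1$ and $f_2$ move in opposite directions along every characteristic. No characteristic can then join the elliptic zone where $f<0$ to the elliptic zone where $f>0$, and the two zones can be treated separately.

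**Proposition 1.** *Let $V^0$ be a feedback solution with upward-sloping strategies that satisfies (R1)–(R3). Suppose that $H$ is real-analytic and that $V^0$ is real-analytic near $\mathcal R$. Then $V^0$ is essential.*

We use Bony's paraproduct $T_a$ and the following facts (Bony, 1981; Taylor, 2011, Ch. 13).

- $T_a$ has norm $O(\|a\|_\infty)$ on every Sobolev space $H^s$.
- $T_a^*-T_{a^T}$, and the commutator of $T_a$ with a fixed scalar pseudodifferential operator, gain one derivative, with norm $O(\|a\|_{\rm Lip})$.
- Let $N(A,u)$ be smooth and compactly supported in $A$, with $N(A,0)=0$. If $s\ge4$ and $u\in H^{s-1}(\mathbb R^2)$, then $N(A,u)-T_{N_u(A,u)}u\in H^s$, with a uniform bound for bounded families of $N$ and $u$.

*Proof.* The symbols $f,\nu,M,\mathcal L$ refer to $V^0$. Take a slightly larger square $\mathcal R'$ near which the hypotheses hold. Define $\pi^0$ there by (1), and extend $\pi-\pi^0$ to a compactly supported function by a continuous linear extension operator. Let
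$$\mathcal Q_+=\{A\in\mathcal R':f_1,f_2\le-\eta\},\qquad \mathcal Q_-=\{A\in\mathcal R':f_1,f_2\ge\eta\}.$$
For small $\eta>0$, all points of $\mathcal R'$ with $\Delta\ge0$ lie in the relative interiors of these two sets.

**Step 1: an estimate for the adjoint near $\mathcal Q_+$.** Take small open neighborhoods $O'\Subset O$ of $\mathcal Q_+$. Cut off all coefficients, and $\beta$, outside $\overline O$. Let $\tau$ be constant on the solutions of $dX/dy=\beta$, with $\tau=X$ on $y=0$. Then $\partial\tau>0$.

Since $SM^l$ is symmetric, $(\mathcal L-\rho)^*S=-SP$, where $P=\mathcal L+\operatorname{div}M+\rho$. Let $\Lambda$ be the Fourier multiplier $(1+\xi_X^2+\epsilon^2\xi_y^2)^{1/2}$, and use it to define the Sobolev norms. Then $\Lambda^{-s}P\Lambda^s=P+B$, where $B$ has order zero and principal symbol
$$-s\,\frac{(\xi_X\partial+\epsilon^2\xi_y\partial_y)M(\xi)}{\xi_X^2+\epsilon^2\xi_y^2}.$$

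Let $\chi$ be a compactly supported smooth function equal to $e^{-\lambda\tau}$ on $O$. Over $O$, the symmetric part of $\chi S(P+B)$ has order zero. Its principal symbol is the symmetric part of
$$\chi\left[\tfrac12\lambda(\partial\tau)\,SM(\xi^*)+S(\rho+\tfrac12\operatorname{div}M+B)\right]. \tag{6}$$

Evaluate (6) on a unit vector in $\ker M(\xi)$, with $\xi\ne0$ real. Such vectors exist only where $\Delta\le0$. By Lemma 2 the first term is nonnegative, and it vanishes only at sonic points. At a sonic point $\xi$ is parallel to $\xi^*$, and
$$e^TSBe=s\,(\alpha\,e^TSe+O(\epsilon^2)).$$
Fix $\epsilon$ small, then any sufficiently large $s$, and then $\lambda$ large. By compactness, (6) is positive on all these vectors. It therefore becomes positive definite when we add $CM(\xi)^TM(\xi)/|\xi|^2$ with $C$ large.

Gårding's inequality and the pseudolocality of $\Lambda^{-s}$ now give, for $v\in C_c^\infty(O')$,
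$$c_1\|v\|_{-s}^2\le\langle\chi S\Lambda^{-s}Pv,\Lambda^{-s}v\rangle+C\|Pv\|_{-s-1}^2+C\|v\|_{-s-1}^2. \tag{7}$$

Consider $L_a=\mathcal L-\rho+\sum_lT_{a^l}\partial_l$, where each $Sa^l$ is symmetric. Replacing $P$ by $-SL_a^*S$ changes the right-hand side of (7) by $O(\|a\|_{\rm Lip})\|v\|_{-s}^2$, because the new first-order part of the inner product is skew-symmetric. So for small $a$,
$$\|v\|_{-s}\le C\|L_a^*v\|_{-s}+C\|v\|_{-s-1}.$$

If $a$ is small enough, the last term can be dropped. Otherwise Rellich's theorem would give a nonzero distribution $v$, supported in $\overline{O'}$, with $(\mathcal L-\rho)^*v=0$. This contradicts Holmgren's uniqueness theorem, since the coefficients are analytic on $O$ and the lines $y=\text{const}$ are noncharacteristic.

By the Hahn–Banach theorem, for each $g\in H^s$ there is then $w'\in H^s$ with
$$L_aw'=g\ \text{ on }O',\qquad \|w'\|_s\le C\|g\|_s. \tag{8}$$

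**Step 2: the nonlinear equation near $\mathcal Q_\pm$.** Let $N(A,\nabla w)$ be
$$\mathcal H(A,\nabla V^0+\nabla w)-\mathcal H(A,\nabla V^0)-\mathcal Lw,$$
cut off in $A$ outside $\overline{O'}$. Write $N=\sum_lT_{a^l(w)}\partial_lw+N_0(w)$, where $a^l(w)$ is the derivative of $N$ with respect to $\partial_lw$. Each $Sa^l(w)$ is symmetric by (3). Applying Bony's theorem to $t^{-2}N(A,tu)$ with $t=\|w\|_s$ gives $\|N_0(w)\|_s\le C\|w\|_s^2$ for small $w$.

To each $w$ in the closed ball of radius $r$ in $H^s$, assign the set of all $w'$ in that ball with
$$L_{a(w)}w'=\pi^0-\pi-N_0(w)\quad\text{on }O'.$$
This set is convex. By (8) it is nonempty if $r$ is small and $\|\pi-\pi^0\|_s\le r/(2C)$. The graph of the correspondence is weakly closed, since weak convergence in $H^s$ implies local convergence in $C^2$.

The fixed point theorem of Glicksberg (1952) gives a solution $V^+=V^0+w$ of (1) on $O'$ with $\|w\|_s\le r$. Replacing $(S,\tau)$ by $(-S,-\tau)$ gives a solution $V^-$ near $\mathcal Q_-$.

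**Step 3: filling in the hyperbolic region.** Patch $V^+$, $V^-$ and $V^0$ with fixed cutoffs to obtain $\tilde V$. Its residual $g=\pi+\mathcal H(A,\nabla\tilde V)-\rho\tilde V$ is small and vanishes near $\mathcal Q_\pm$.

Choose the following objects.

- A smooth function $\vartheta:\mathcal R'\to[0,1]$, equal to $1$ outside $\mathcal Q_\pm$, with $4\vartheta^2f_1f_2<\nu_1\nu_2$.
- A cutoff $\psi$ with values in $[0,1]$, supported in $\operatorname{int}\mathcal R'$ and equal to $1$ near $\mathcal R$.
- The operator $\mathcal L_\infty$ given by (3) with $f=0$ and $\nu_i=1$.

By (R2), $\{f_1=f_2\}$ is a strictly increasing curve across $\mathcal R'$. Extend it to a smooth increasing curve in the plane that is straight far away. With $w=0$ on this curve, solve on both sides
$$\psi\,[\,\mathcal H(A,\nabla\tilde V+\nabla w)-\mathcal H(A,\nabla\tilde V)-\rho w-(1-\vartheta)f\cdot\nabla w+g\,]+(1-\psi)\mathcal L_\infty w=0 .$$

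For small $w$ the linearization of this system has the form (3) with negative $\Delta$. The system is thus strictly hyperbolic, and the initial curve is noncharacteristic. Such a Cauchy problem with a small source has a small solution on any fixed bounded set (Taylor, 2011, Ch. 16). Hence $w$ is as small as we wish in $C^k(\mathcal R')$, if $s$ is large and $\pi$ is close to $\pi^0$.

Let $A\in\mathcal Q_+$, with $f_1(A)\le f_2(A)$, say. The domain of dependence of $A$ consists of points $A'$ on the same side of the initial curve with $A_1'\le A_1$ and $A_2'\ge A_2$. Those lying in $\mathcal R'$ satisfy
$$f_1(A')\le f_2(A')\le f_2(A)\le-\eta,$$
because $\partial_1f_2>0>\partial_2f_2$. The source $\psi g$ therefore vanishes on the domain of dependence, and $w(A)=0$.

The other cases are symmetric, so $w=0$ on $\mathcal Q_\pm$. The term containing $1-\vartheta$ then vanishes, and $\tilde V+w$ solves (1) on $\mathcal R$. ∎

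## 5 Advertising in a dynamic duopoly: Downward-sloping strategies

Now let $V^0$ be regular with downward-sloping strategies, and move the origin of $(X,y)$ to $A^*$. We will see that a characteristic through $A^*$ runs, in both directions, into a region where every nearby solution is automatically smooth. A sharp feature of demand at $A^*$ would have to send a disturbance along this characteristic, and neither end can receive it.

Write $n_i=-\partial_if_i$ and $b_i=-\partial_jf_i$, so that $0<b_i<n_i$. Take a point near $A^*$ with $f_1=f_2<0$. Let $\mathcal O$ be the orbit of the reflected field through it, followed in both directions until it first meets the boundary of $\mathcal R$. An *upper cap* is the set of points of $\mathcal R$ that lie on or above such an orbit and have $\Delta\le0$. A *lower cap* is defined in the same way, with $f_1=f_2>0$ and "below".

**Lemma 4.** *A cap is a compact subset of $\mathcal W\cap\operatorname{int}\mathcal R$, and its values of $y$ lie strictly between those of the ends of $\mathcal O$. Let $L_0=(1+\sigma)/(1-\sigma)$. Every compact subset of $\{|y|<L_0X\}$ that is close enough to $A^*$ lies in an upper cap. Every such subset of $\{|y|<-L_0X\}$ lies in a lower cap.*

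*Proof.* We treat upper caps; lower caps are handled in the same way. Along $\mathcal O$ the ratio $t=f_2/f_1$ satisfies
$$\dot t=b_2-(n_1+n_2)t+b_1t^2 .$$
The right-hand side is negative at $t=1$ and positive at $t=\sigma$. So in forward time $t$ stays in $[\sigma,1]$, $|f_1|$ increases, and the orbit reaches the boundary. In backward time the same holds with the firms exchanged. Thus $\mathcal O\subset\mathcal W$ is a graph over $y$ with $|dX/dy|\le1/L_0$.

Since $n_j+b_j\ge\sigma(n_i+b_i)$, the points of $\mathcal R$ above $\mathcal O$ also lie in $\mathcal W\cap\{f_1,f_2<0\}$. By (R4), those on the boundary of $\mathcal R$ are elliptic. By (R3), so are all points above the two ends of $\mathcal O$. This proves the first sentence.

For the rest, note that $\Delta<0$ near $A^*$. Let the starting point of $\mathcal O$ tend to $A^*$ and use the bound on its slope. ∎

By (R3) there is an integer $k_0\ge2$ such that
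$$\rho+k_0\alpha+d/2>0\quad\text{at all sonic points in }\mathcal W. \tag{9}$$
Let $\mathcal N_\varepsilon=\{V:\|V-V^0\|_{W^{k_0,\infty}(\mathcal R)}\le\varepsilon\}$. The next lemma is proved in the Appendix. It is important that $\varepsilon$ does not depend on $k$.

**Lemma 5.** *Let $\mathcal C$ be a cap and $U$ a neighborhood of it. There are $\varepsilon>0$ and a neighborhood $U'$ of $\mathcal C$ with the following property. If $V\in\mathcal N_\varepsilon$ solves (1) with smooth $\pi$, then every $Z_k$ is Lipschitz on $U'$. For each $k$, it is bounded there uniformly over all such $V$, as long as $\pi$ stays in a bounded subset of $C^\infty(U)$.*

**Proposition 2.** *Let $V^0$ be a regular feedback solution with downward-sloping strategies, and let $k_0\ge2$ satisfy (9). There is $\varepsilon>0$ such that the demand functions which have a feedback solution in $\mathcal N_\varepsilon$ form a nowhere dense subset of $\mathcal D$.*

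*Proof.* **Step 1: choice of $\varepsilon$.** At $A^*$ we have $K=\operatorname{diag}(-1,1)$. Let $\ell_1,\ell_2$ be the unit left eigenvectors of $K$ that are close to $(1,0)$ and $(0,1)$. At $A^*$, $\ell_2(M^y)^{-1}=(2/\nu_1,0)$.

Fix $1<L<L_0$ and consider the trapezoid
$$T=\{-s\le X\le t,\ |y|\le L(X+2s)\},\qquad 0<s\ll t\ll1 .$$
By Lemma 4 its top lies in an upper cap and its bottom lies in a lower cap.

Put $a=(1,1)^T$ if $A_1^*=A_2^*$, and $a=(1,0)^T$ otherwise. In the second case, (R2) gives $f_1f_2<0$ at the mirror point $(A_2^*,A_1^*)$, so this point lies in no cap. We take $T$ small enough to exclude it as well.

Choose $t$, and then $\varepsilon$, so small that the following hold for all $V\in\mathcal N_\varepsilon$.

- On $T$ the two families of characteristics have slopes of opposite signs, with $1/L<|dy/dX|<L$.
- On $T$ the number $\ell_2(M^y)^{-1}a$ is bounded away from zero.
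- Lemma 5 applies to both caps, with neighborhoods $U$ whose closures avoid $A^*$ and its mirror point.

Every characteristic in $T$, followed in the direction of increasing $X$, then reaches the top of $T$. A characteristic that passes close enough to $A^*$ also reaches the bottom.

**Step 2: the perturbation.** Suppose that the closure of the set in question contains a neighborhood of some $p\in\mathcal D$, with profits $\pi$. Take a nonzero radial function $\varphi\in C_c^\infty(\mathbb R^2)$ with $\varphi\ge0$, and put
$$g_r(A)=r^{k-3/2}\varphi\big((A-A^*)/r\big).$$
As $r\to0$, $g_r\to0$ in $C^{k-2}$. By Lemma 1 we can fix $k\ge4$ so large that $p+p^{g_r}$ lies in that neighborhood for all small $r$.

Approximate $p+p^{g_r}$ by demand functions that have solutions in $\mathcal N_\varepsilon$. Along a sequence $r\to0$ we obtain solutions $V_r\in\mathcal N_\varepsilon$, with profits $\pi_r$, such that

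- $\pi_r-ag_r$ is bounded in $C^\infty(T)$;
- $\pi_r$ is bounded in $C^\infty$ on the two sets $U$.

By Lemma 5, every $Z_m=\partial^mV_r$ is bounded, uniformly in $r$, on the top and on the bottom of $T$.

**Step 3: integration along characteristics.** A bounded weak solution of a strictly hyperbolic semilinear system in two variables, with Lipschitz coefficients and data, is Lipschitz on its domain of determinacy (see Bressan, 2000, Ch. 3). Applying this successively to $Z_2,Z_3,\dots$ shows that each $Z_m$ is Lipschitz on $T$ for fixed $r$.

The function $Z_2$ is bounded uniformly in $r$. Let $3\le m\le k$, and suppose that $Z_2,\dots,Z_{m-1}$ are uniformly bounded on $T$. By Lemma 3, $\zeta_l=\ell_lZ_m$ satisfies, along the characteristics of family $l$,
$$\frac{d\zeta_l}{dy}=c_{l1}\zeta_1+c_{l2}\zeta_2-\ell_l(M^y)^{-1}a\;\partial^mg_r+O(1+|\partial^{m-1}g_r|), \tag{10}$$
with uniformly bounded coefficients. The integral of $|\partial^mg_r|$ along a characteristic is $O(r^{k-m-1/2})$. Gronwall's inequality, started from the top of $T$, therefore bounds $Z_m$ uniformly for all $m\le k-1$.

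Now take $m=k$. Let $\bar\zeta_l$ vanish on the top of $T$ and solve
$$\frac{d\bar\zeta_l}{dy}=c_{ll}\bar\zeta_l-\ell_l(M^y)^{-1}a\;\partial^kg_r .$$
Then $\bar\zeta_l=O(r^{-1/2})$. It vanishes outside a strip of width $O(r)$ around one characteristic of family $l$, because the characteristic fields are uniformly Lipschitz. Its integral along a characteristic of the other family is thus $O(r^{1/2})$.

Subtracting from (10) and using Gronwall's inequality again shows that $\zeta_l-\bar\zeta_l$ is uniformly bounded on $T$. Hence $\bar\zeta_2$ is uniformly bounded on the bottom of $T$.

**Step 4: the contradiction.** Pass to a subsequence along which $\nabla V_r(A^*)$ converges. After magnification by $1/r$, the characteristic of the second family through $(X,y)=(0,ry_0)$ converges to a line $y=y_0+\lambda X$ with $\lambda\ne0$. Just below the support of $g_r$, the value of $r^{1/2}\bar\zeta_2$ on this characteristic converges to a nonzero multiple of
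$$\int(\partial^k\varphi)(X,y_0+\lambda X)\,dX=(-\lambda)^k\frac{d^k}{dy_0^k}\int\varphi(X,y_0+\lambda X)\,dX .$$

The last integral is a nonzero, compactly supported function of $y_0$. So its $k$th derivative is nonzero at some $y_0$. Further down, $\bar\zeta_2$ solves a homogeneous equation with a bounded coefficient. It is therefore of order $r^{-1/2}$ on the bottom of $T$, which contradicts Step 3. ∎

The demand functions without a solution in $\mathcal N_\varepsilon$ contain an open and dense set, so they include a dense set of polynomials. For any of them, the residual of (1) is bounded away from zero in the supremum norm over all of $\mathcal N_\varepsilon$, because $\mathcal N_\varepsilon$ is compact in $C^1$. Second derivatives are bounded on $\mathcal N_\varepsilon$. Hence adding sufficiently small Brownian shocks to goodwill does not restore a solution in $\mathcal N_\varepsilon$.

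## 6 Comparison with the memoryless closed-loop solution

The two preceding sections combine as follows.

**Proposition 3.**

1. *Suppose that $H$ is real-analytic. A regular feedback solution that is real-analytic near $\mathcal R$ is essential if and only if its strategies are upward sloping.*
2. *For generic $p\in\mathcal D$, every regular feedback solution has upward-sloping strategies.*
3. *Let $V$ be a regular feedback solution with $\partial_jV_i<0$. If $V$ is essential, or if $p$ is generic, then at its steady state*
$$\partial_i\pi_i(A^*)>(\rho+\delta)E'(\delta A_i^*),\qquad i=1,2 .$$
*Suppose in addition that $A_1^*=A_2^*$ and that $\partial_1\pi_1(x,x)-(\rho+\delta)E'(\delta x)$ is decreasing in $x$. Then goodwill and advertising are strictly smaller than at the symmetric memoryless closed-loop steady state.*

*Proof.* 1. This follows from Propositions 1 and 2.

2\. Consider all regular solutions with downward-sloping strategies, for all $p\in\mathcal D$. They form a subset of the separable metrizable space $C^\infty(\mathcal R)$. Countably many of the neighborhoods $\mathcal N_\varepsilon$ given by Proposition 2 therefore cover them, and each of these serves only a nowhere dense set of demand functions.

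3\. By Proposition 2 or by part 2, $\partial_if_j>0$. The last term of (2) is then negative, which gives the inequality. The closed-loop steady state is a zero of the stated decreasing function, which is positive at $A_1^*$. ∎

Part 3 holds whether outputs are strategic substitutes or strategic complements.

### Linear and quadratic example

Let $\Gamma(k)=k$ and $\gamma(k)=k^2/2$, and let $\pi_1$ be quadratic with second derivatives $\pi_{11},\pi_{12},\pi_{22}$. Write $A^*$ for the common steady-state goodwill and put $x_i=A_i-A^*$. A symmetric linear solution has
$$f_1=-nx_1+bx_2,\qquad \nu_1=\nu^*-bx_1-\omega x_2 .$$
Matching coefficients in (1) gives
$$\begin{gathered}\delta(\rho+\delta)-n(\rho+n)=\pi_{11}+2b^2,\qquad b(\rho+2n-\omega)=\pi_{12},\qquad \omega(\rho+2n)=\pi_{22}+b^2,\\ (\rho+n)\nu^*=-\partial_2\pi_1(A^*,A^*),\qquad \delta(\rho+\delta)A^*=\partial_1\pi_1(A^*,A^*)-b\nu^*. \end{gathered}\tag{11}$$

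**Lemma 6.** *If (R1) holds, $0<|b|<n/2$ and $0\le\omega\le|b|$, then (R2) and (R3) hold. If also $b<0$, then (9) holds with $k_0=2$.*

*Proof.* (R2) is clear. Assume $\nu_i>0$ and put $\bar\nu=(\nu_1+\nu_2)/2$. Since $n+b\ge|b-\omega|/2$, we have $|f_1-f_2|\ge|\nu_1-\nu_2|/2$. At a sonic point this implies $|f_1+f_2|\ge\bar\nu$. Hence
$$\alpha=n-b-\frac{(b+\omega)\bar\nu}{2(f_1+f_2)}\ge n-b-\frac{|b+\omega|}{2}>0 .$$

If $b<0$, this gives $\alpha\ge n+|b|/2$. We have $\sigma=|b|/(2n)$, and at sonic points in $\mathcal W$,
$$\frac{|f_1|}{\nu_2}+\frac{|f_2|}{\nu_1}\le\frac{2\bar\nu\max_i|f_i|}{4f_1f_2}\le\frac{1+1/\sigma}{2}.$$
Thus $d=-2n+\omega(f_1/\nu_2+f_2/\nu_1)\ge-3n-|b|/2$, and $2\alpha+d/2>0$. ∎

Take the linear demand $p=a+A_i-Bq_i-Dq_j$ with unit cost $c<a$. With $\theta=D/(2B)$ and $\kappa=1/(2B(1-\theta^2)^2)$,
$$\pi_1=\frac\kappa2\,[\,(a-c+A_1)-\theta(a-c+A_2)\,]^2 .$$
Assume $1/(2B)<\delta(\rho+\delta)$. At $D=0$, (11) has a nondegenerate solution with $0<n<\delta$, $A^*>0$ and $b=\omega=\nu^*=0$. It continues to small $D$, with
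$$b=-\frac{\kappa\theta}{\rho+2n}+O(\theta^2),\qquad 0\le\omega=O(\theta^2),\qquad \nu^*=\frac{\kappa\theta(a-c+A^*)}{\rho+n}+O(\theta^2).$$

Fix any square in the positive quadrant that has the steady state for $D=0$ in its interior. For small $D\ne0$, outputs and advertising are positive on it, and $\nu_i$ has the sign of $D$. At boundary points in $\mathcal W$, $4f_1f_2$ is at least a constant times $|\theta|$, while $\nu_1\nu_2=O(\theta^2)$. By Lemma 6 the linear solution is regular. We conclude:

- For small $D<0$ (complementary goods), the linear solution is essential.
- For small $D>0$ (substitute goods), the linear solution over-advertises by (2), and Proposition 2 applies with $k_0=2$. There are polynomial demand functions, arbitrarily close to the linear one, which have no feedback solution whose values and shadow prices lie within a fixed Lipschitz distance of those of the linear solution.

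The second conclusion is not confined to small $D$. Take $D=B/2$, $\rho=n=4$ and $b=-1$, and choose $a-c$ so that $a-c+A^*=1$. Then (11) holds with
$$\omega=16/49,\quad\kappa=2288/49,\quad\delta\approx7.20,\quad\nu^*\approx1.094,\quad A^*\approx0.448 .$$
On the square $-0.4\le x_i\le0.5$, outputs, advertising and $\nu_i$ are positive. Here $\sigma=1/8$. With $(X,y)$ measured from the steady state, on $\mathcal W$ we have
$$|y|\le\tfrac{35}{27}|X|,\qquad 2\sqrt{f_1f_2}\ge6.28\,|X|,\qquad \sqrt{\nu_1\nu_2}\le\nu^*+\tfrac{33}{49}X .$$
Boundary points in $\mathcal W$ have $X\ge0.217$ or $X\le-0.174$, so (R4) holds.

Finally, part 3 of Proposition 3 is not vacuous. Let $(A^0,q^0)$ be steady-state goodwill and output for $D=0$. For small $D>0$, add the term
$$\frac DB\,\frac{(A_i-A^0)(q_j-q^0)}{q_i}$$
to the linear demand, and take $I$ and $I_q$ short. The goods remain substitutes, the outputs are unchanged, and $\pi_1$ remains quadratic. Now $\pi_{12}=\kappa\theta+O(\theta^2)$, while $\nu^*$ is unchanged to first order. The same argument gives a regular linear solution with $b>0$ and $\nu_i>0$, which is essential by Proposition 1.

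## 7 Concluding Remark

In an advertising duopoly, the slope of a firm's strategy with respect to its rival's goodwill determines both the direction of the strategic effect and, for analytic regular solutions, whether the solution survives a change of demand. Among regular solutions with negative externalities, the over-investment found with linear demand occurs only for exceptional demand functions.

We have not shown that every demand function has a regular solution. Nor do our results exclude solutions with non-monotone or discontinuous strategies outside the neighborhoods $\mathcal N_\varepsilon$. The proofs also rely on there being exactly two firms.

## Appendix: Proof of Lemma 5

We treat an upper cap. For a lower cap, reverse the signs of $S$ and $\tau$, and let the operator $J$ below average downward.

**Step 1: localization.** Write $\mathcal O$ as $X=g(y)$, and extend $g$ smoothly to $\mathbb R$ with bounded derivative. Choose cutoffs $\psi$ and $\psi_1$ with values in $[0,1]$, such that $\psi=1$ near $\mathcal C$ and $\psi_1=1$ near $\operatorname{supp}\psi$. Take $\operatorname{supp}\psi_1\subset U\cap\operatorname{int}\mathcal R$ so close to $\mathcal C$ that, on it, $f_1,f_2<0$, $y$ lies in the range of $\mathcal O$, and the inequality in (9) holds at all sonic points.

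For $V\in\mathcal N_\varepsilon$, let $\tau$ be constant along the solutions of
$$\frac{dX}{dy}=\psi_1\beta+(1-\psi_1)g'(y),\qquad \tau=X-g(0)\ \text{ on }y=0,$$
where $\beta$ is computed from $V$. Then $\tau$ is uniformly Lipschitz, $\partial\tau$ is bounded below by a positive constant, and $\nabla\tau=(\partial\tau)\xi^*$ on $\operatorname{supp}\psi$.

As $\varepsilon\to0$, $\tau$ converges uniformly to the function belonging to $V^0$. That function is nonnegative exactly on and above the graph of $g$. By the definition of $\mathcal C$, there is therefore $\eta>0$ such that, for small $\varepsilon$,

- $\tau>-\eta$ on a fixed neighborhood $U'\Subset\operatorname{int}\{\psi=1\}$ of $\mathcal C$;
- $\Delta\ge\eta$ on $(\operatorname{supp}\psi\setminus\operatorname{int}\{\psi=1\})\cap\{\tau\ge-4\eta\}$.

Near the second set the system is uniformly elliptic. Interior Schauder estimates (Douglis and Nirenberg, 1955) bound all derivatives of $V$ there.

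From now on, "bounded" means uniformly bounded on $\{\tau>t\}$ for each $t>-3\eta$, and within $\operatorname{supp}\psi$ in the case of $Z_m$. Constants $C_0$ depend only on $V^0$ and the cutoffs. Constants $C$ may also depend on $k$, on $t$ and on the bounds for $\pi$.

Suppose that $k\ge k_0$ and that $Z_2,\dots,Z_k$ are bounded in $L^2$. This is true for $k=k_0$. We have
$$\partial_yZ_m=KZ_{m+1}+(M^y)^{-1}R_m. \tag{12}$$
Induction on $m$ shows that $Z_m$ is bounded in $H^1$, and so in every $L^p$ with $p<\infty$, for $m<k$. Hence $R_k$ is bounded in $L^2$.

We shall show that $Z_{k+1}$ is bounded in $L^2$. This proves the lemma. Indeed, all $Z_m$ and $\partial Z_m$ are then bounded in $H^1$, so all $Z_m$ are bounded pointwise on $U'$, and they are Lipschitz by (12).

**Step 2: regularization.** Put $z=\partial^{k-2}(\psi Z_2)$, and replace $K$ by $\psi_1K$. Then
$$\partial_yz-K\partial z=F,\qquad F=\psi\,(M^y)^{-1}R_k\big|_{Z_k=z}+F_0,$$
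where $F_0$ is bounded in $C^1$ by Step 1.

For small $h>0$ define
$$Ju(X,y)=\int_0^\infty e^{-s}u(X+hs,y)\,ds,\qquad z_h=Jz,\quad W=\partial z_h,\quad v=JW .$$
Thus $(1-h\partial)J=1$, $z=z_h-hW$ and $W=v-h\partial v$. Since $K\partial z=(1-h\partial)(KW)+h(\partial K)W$, we obtain
$$\partial_yz_h=KW+JF+hJ((\partial K)W), \tag{13}$$
$$\partial_yW-K\partial W=J((\partial K)W)+\partial JF. \tag{14}$$

Fix $t>-3\eta$ and put
$$\chi=(\tau-t)_+^4e^{\lambda\tau},\qquad \|u\|^2=\int\chi|u|^2,$$
where $\lambda$ will depend on $k$. All integrals are over a fixed bounded set. Because $\chi$ increases with $X$, $\|Ju\|\le\|u\|$.

On a fixed neighborhood of $\{\psi<1\}$, $z$ is bounded in $C^1$. The values of $z$ outside this neighborhood contribute only $O(h^{-1}e^{-c/h})$ in $L^2$ to $W=(Jz-z)/h$ on $\{\psi<1\}$. So $W$ is bounded in $L^2(\{\psi<1\})$, uniformly in $h$.

**Step 3: the equation for $W$.** We claim that, on $\operatorname{supp}\psi$,
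$$\mathcal LW=(\rho-kG)W-Gv+\mathcal E,\qquad \|\mathcal E\|\le(C_0\varepsilon+Ch^{1/2})\|W\|+C(1+\|W\|)^{1/2}. \tag{15}$$

The matrix $\partial K$ is within $C_0\varepsilon$ of a fixed smooth matrix. Hence $J((\partial K)W)$ differs from $(\partial K)v$ by at most $C_0(\varepsilon+h)\|W\|$ in norm, and $M^y\partial K=-G$.

By (14) and Lemma 3, it remains to show that $\partial JF-F_zW$ obeys the bound in (15). We use the fact that $\psi Z_2$ and $u:=J(\psi Z_2)$ are both within $C_0(\varepsilon+h)$ of the smooth function $u^0=\psi\,\partial^2V^0$.

*Case $k=2$.* The function $F(A,z)$ is Lipschitz in $A$ and quadratic in $z$, with $|F_{zz}|\le C_0$. Also $|z-z_h|\le C_0(\varepsilon+h)$. Write $F(A,z)=F(A,z_h)-h\bar FW$, where $\bar F=F_z(A,(z+z_h)/2)$. Then
$$\partial JF=\bar FW+J\big((F_z(A,z_h)-\bar F)W\big)+J\big(F_X(A,z_h)\big),$$
which gives the claim.

For $k\ge3$ we have $F=F_zz+F_1$, where $F_z$ and $F_1$ do not contain $z$, and $|\partial F_z|\le C_0|Z_3|+C$. Therefore
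$$\partial JF-F_zW=J\big((\partial F_z)z_h+\partial F_1\big).$$

*Case $k=3$.* Here $\partial F_1$ is bounded in $L^2$, and $|Z_3|\le|z_h|+h|W|+C$. Since $z_h=\partial u$, we have $|hz_h|=|u-\psi Z_2|\le C_0(\varepsilon+h)$. It remains to bound $\||z_h|^2\|$.

In $\int\chi|z_h|^4$, write one factor $z_h$ as $\partial(u-u^0)+\partial u^0$ and integrate by parts. Using $|\partial\chi|\le C\chi^{3/4}$, we get
$$\int\chi|z_h|^4\le C_0(\varepsilon+h)\int\chi|z_h|^2|W|+C\int\chi^{3/4}|z_h|^3 .$$
By Hölder's inequality, $\||z_h|^2\|\le C_0(\varepsilon+h)\|W\|+C$.

*Case $k\ge4$.* Each monomial of $\partial F_1$ has weight at most $k+1$. If it contains $Z_k$, its other factors have weight at most two. Hence, up to a term bounded in $L^2$,
$$|(\partial F_z)z_h+\partial F_1|\le C|Z_3|\,(|z_h|+h|W|).$$

Now $Z_3$ is bounded in $H^1$, and so in $L^\infty_yL^2_X$. The one-dimensional Sobolev inequality gives
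$$\|\chi^{1/2}z_h\|^2_{L^2_yL^\infty_X}\le C(1+\|W\|).$$
Finally, $J$ maps $L^1_X$ to $L^2_X$ with norm $O(h^{-1/2})$. The two terms therefore contribute at most $C(1+\|W\|)^{1/2}$ and $Ch^{1/2}\|W\|$. This proves (15).

**Step 4: the elliptic side of the sonic curve.** By (13), $\partial_yz_h=KW+\tilde F$, where $\tilde F$ is bounded in $L^2$ because $hW=z_h-z$.

Take a Lipschitz cutoff $\zeta$ that equals $1$ on $\operatorname{supp}\psi\cap\{\tau\ge t\}$ and is supported in $\{\psi_1=1,\ \tau\ge t'\}$, for some $t'>-3\eta$. Integrate the Jacobian $\det(\partial z_h,\partial_yz_h)$, which is a divergence, against $\zeta^2\Delta_+^3$. By (4),
$$\int\zeta^2\Delta_+^4|W|^2\le C\int\zeta\Delta_+^2|W|\,(|z_h|+|\tilde F|)+C .$$
Hence
$$\int\zeta^2\Delta_+^4|W|^2\le C. \tag{16}$$

**Step 5: a pointwise inequality.** At a sonic point, $-e^TSGe=\alpha\,e^TSe>0$ by Lemma 2. So there is a symmetric positive definite matrix $\Sigma$ with $e^T\Sigma=-e^TSG$. Define a quadratic form on pairs $(W,v)\in\mathbb R^2\times\mathbb R^2$ by
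$$\mathcal B_k(W,v)=W^TS(\rho-kG+\tfrac12\operatorname{div}M)W-W^TSGv-v^T\Sigma(W-v).$$
For a real number $w$, Lemma 2 gives
$$\mathcal B_k(we,v)=w^2\,e^TSe\,(\rho+k\alpha+d/2)+v^T\Sigma v .$$
By (9) this is positive definite when $k=k_0$.

Choose $\Sigma$ continuously on the sonic set of $V^0$ in $\operatorname{supp}\psi$, and approximate it by a fixed smooth positive definite matrix field. By continuity there is $c_1>0$ with the following property. For small $\varepsilon$ and every $V\in\mathcal N_\varepsilon$, at the sonic points of $V$ we have $\alpha>0$ and
$$\mathcal B_{k_0}(W,v)\ge2c_1(|W|^2+|v|^2)\qquad\text{whenever }W\parallel e .$$
Since $\alpha>0$, the same inequality holds for all $k\ge k_0$, with the same $c_1$.

By Lemma 2, if $C_0$ is large, the form $Q_+(W)=Q(W)+C_0\Delta_+|W|^2$ is nonnegative. For $W\ne0$ it vanishes only at sonic points, and there only when $W\parallel e$. The triples $(A,\nabla V,\nabla^2V)$ allowed by $\mathcal N_\varepsilon$ range over a compact set, on which the preceding statements hold. So for each $k$ we can choose $\lambda$ such that
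$$\tfrac12\lambda(\partial\tau)\,Q_+(W)+\mathcal B_k(W,v)\ge c_1(|W|^2+|v|^2)\quad\text{a.e. on }\operatorname{supp}\psi. \tag{17}$$

**Step 6: the energy inequality.** Multiply (15) by $\chi\psi\,W^TS$ and integrate by parts. Friedrichs's mollifier lemma justifies this, because $W$ and $\mathcal LW$ are in $L^2$ and the coefficients are Lipschitz. With $\chi'=d\chi/d\tau$ we get
$$\int\tfrac12\psi\chi'(\partial\tau)Q(W)+\int\chi\psi\,[\,\mathcal B_k+v^T\Sigma(W-v)\,]=-\int\chi\psi\,W^TS\mathcal E-\tfrac12\int\chi\,W^TSM(\nabla\psi)W .$$
We estimate the terms in turn.

- The last integral is bounded, by Step 2.
- Since $W-v=-h\partial v$ and $\partial\chi\ge0$,
$$\int\chi\psi\,v^T\Sigma(W-v)=\frac h2\int v^T\,\partial(\chi\psi\Sigma)\,v\ge-Ch\|W\|^2 .$$
- Since $\lambda\chi\le\chi'\le C\chi^{3/4}$, Young's inequality gives, on $\{\tau>t\}$,
$$\tfrac12\chi'(\partial\tau)Q(W)\ge\tfrac12\lambda\chi(\partial\tau)Q_+(W)-\tfrac{c_1}{2}\chi|W|^2-C\Delta_+^4|W|^2 .$$

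Combining these with (15), (16), (17) and the bound for $W$ on $\{\psi<1\}$ gives
$$\tfrac{c_1}{2}\|W\|^2\le(C_0\varepsilon+Ch^{1/2})\|W\|^2+C(1+\|W\|)^{3/2}.$$

Neither $c_1$ nor $C_0$ depends on $k$ or on $\pi$. Fix $\varepsilon$ with $C_0\varepsilon<c_1/4$. Then $\|W\|\le C$ for all small $h$. Letting $h\to0$ shows that $Z_{k+1}$ is bounded in $L^2$, which completes the induction. ∎
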